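\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Power-law lifetimes of coexistence in asymmetric conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Battle of the Sexes, coexistence is stabilized only by third order terms, and its lifetime grows exponentially with the population size $N$. We study the Moran process of asymmetric conflicts with more strategies, started near a coexistence fixed point with simple, purely imaginary eigenvalues. With at most three strategies per sex, the mean time to leave a small neighborhood of this point is, for almost every such game, either exponential in $N$ or of order $\sqrt N$. With four strategies there are open sets of games on which it is of order $N^\alpha$. The exponent is a ratio of two normal form coefficients and takes every value above $1/2$. The quasi-stationary fluctuations still have width $N^{-1/4}$, but their limit law has finite moments only below order $4\alpha$. With five strategies we obtain every exponent $\alpha>1$ on open sets of games for which the probability of extinction by time $t\ge C\sqrt N$ is of order $\min(1,t/N^\alpha)$.
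\end{abstract}

\section{Introduction}

Evolutionary game theory~\cite{MS,HS} deals with strategies whose success depends on the composition of the population. In a finite population, fluctuations eventually destroy all diversity. The stability of a coexistence state is therefore judged by how its lifetime grows with the population size $N$~\cite{RMF07}. Three laws are familiar. Counted in generations, the lifetime is exponential in $N$ for an attracting state, linear for neutral cycles, and logarithmic for a linearly unstable state~\cite{AS,RMF06}. A power of $N$ whose exponent depends on the parameters is usually attributed to a fluctuating environment~\cite{Lande,OM}.

Asymmetric conflicts, in which each individual plays only against the other population, have a special place in this scheme. Their interior fixed points are never linearly attracting, and purely imaginary eigenvalues survive every small change of the payoffs~\cite{HS,Hof}. The simplest example is the Battle of the Sexes, whose Moran process was studied in~\cite{TCH,Cl,CRF}. Using a Fokker--Planck approximation and simulations, Cremer, Reichenbach and Frey~\cite{CRF} found that the third order drift produces a quasi-stationary distribution $\exp(-\mathrm{const}\,Nr^4)$, of anomalous width $N^{-1/4}$, and an exponentially long extinction time.

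How long does such a coexistence state last when there are more than two strategies? We show that the answer changes at four strategies per sex. Up to three, the time spent near a fixed point with simple imaginary eigenvalues is, for almost all payoffs, exponential or of order $\sqrt N$ (Theorem~\ref{th:small}). With four, every power $N^\alpha$ with $\alpha>1/2$ occurs. A small perturbation of the payoffs only shifts the exponent, and the same exponent governs a heavy tail of the quasi-stationary distribution (Theorems~\ref{th:life} and~\ref{th:exist}). With five strategies we also follow the population to extinction, for exponents $\alpha>1$. These fixed points are deterministically unstable, yet they outlive neutral drift and are stable in the sense of~\cite{RMF07}.

The mechanism is a competition among modes of oscillation. The intensity $I_1$ of one mode amplifies itself. It also excites a second mode, $I_2\propto I_1^\kappa$ with $\kappa>1$, which then quenches the first. Both intensities are typically of order $N^{-1/2}$. A burst of the first mode becomes macroscopic only if $I_2$ is effectively as small as $N^{-\kappa/2}$ at its start, which has probability of order $N^{-(\kappa-1)/2}$. There is one trial every $\sqrt N$ generations, so that $\alpha=\kappa/2$.

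The closest mathematical precedent is the work of Herzog and Mattingly~\cite{HM} on planar polynomial flows stabilized by noise. There, rare excursions along an explosive ray produce heavy tails. We borrow their description of the transverse motion as an unstable Ornstein--Uhlenbeck process, and the idea of assembling a Lyapunov function region by region. Polynomially rare transitions also occur in noisy heteroclinic networks~\cite{BCP}. Escape from degenerate fixed points is studied in~\cite{GM}, and stabilization by noise near a bifurcation of a population model in~\cite{PKM}. In our setting the degeneracy needs no tuning. For the deterministic stability theory of bimatrix games we refer to Hofbauer~\cite{Hof}.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:det} computes the third order dynamics and constructs the games. In Section~\ref{sec:stoch} we average over the oscillations and bound the escape rate from above. Section~\ref{sec:ext} gives the matching lower bound and completes the proofs.

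\section{Stochastic model}\label{sec:model}

There are $N$ males and $N$ females, with $n$ strategies each, at frequencies $x$ and $y$. A game is a pair $(A,B)$ of positive $n\times n$ fitness matrices. In the Moran process, an individual of strategy $j$ is replaced by one of strategy $i$ at rate
\[
Nx_ix_j\frac{(Ay)_i}{x\cdot Ay}\quad\text{(males)},\qquad
Ny_iy_j\frac{(Bx)_i}{y\cdot Bx}\quad\text{(females)}.
\]
For $n=2$ this is the model of~\cite{CRF}. As $N\to\infty$, on bounded time intervals the process follows the adjusted replicator equations~\cite{TCH,EK}
\begin{equation}\label{eq:rep}
\dot x_i=x_i\Big(\frac{(Ay)_i}{x\cdot Ay}-1\Big),\qquad
\dot y_i=y_i\Big(\frac{(Bx)_i}{y\cdot Bx}-1\Big).
\end{equation}

Put $d=n-1$. We call a game \emph{elliptic} if~\eqref{eq:rep} has an interior fixed point $(p,q)$ with eigenvalues $\pm i\omega_1,\dots,\pm i\omega_d$, where the $\omega_k>0$ are distinct. The Jacobian has vanishing diagonal blocks, so the $-\omega_k^2$ are the simple eigenvalues of a real $d\times d$ matrix. Elliptic games therefore form an open set.

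An elliptic game is \emph{non-resonant to order} $M\ge4$ if $j\cdot\omega\ne0$ for all integer vectors with $0<\sum|j_k|\le M$. The Poincar\'e--Dulac procedure~\cite{Arn} then provides coordinates $z\in\mathbb C^d$, depending analytically on the game, in which
\begin{equation}\label{eq:nf}
\dot z_k=z_k\big(i\omega_k+P_k(I)\big)+O(|z|^M),\qquad I_k=|z_k|^2,
\end{equation}
with polynomials $P_k$ vanishing at $0$. To leading order,
\[
\dot I_k=I_k(cI)_k,\qquad c_{kl}=2\,\mathrm{Re}\,\partial_lP_k(0).
\]
Two such coordinate systems differ, up to $O(|z|^M)$, by multiplying each $z_k$ by a function of $I$. Thus $c$ is defined up to a positive factor in each column. We write $|I|=\sum I_k$ and $Q=I\cdot cI$.

We call the game \emph{excitable} if, for some numbering and scaling of the modes,
\[
c_{21}>c_{11}>0>c_{k1}\quad(k\ge3),\qquad \kappa:=c_{21}/c_{11},
\]
it is non-resonant to some order $M>30\kappa$, and for some $\delta>0$ and all $I\ge0$,
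\begin{align}
|I|(cI)_2-\kappa Q&\ge\delta|I|(|I|-I_1),\tag{E1}\\
|I|(cI)_1-Q&\ge\delta|I|(|I|-I_1)&&\text{if }I_2=0,\tag{E2}\\
-Q&\ge\delta|I|^2&&\text{if }I_1=I_2=0.\tag{E3}
\end{align}
These conditions say that $I_2/|I|^\kappa$ increases, that mode 1 takes over in the absence of mode 2, and that the remaining modes decay by themselves. The left sides of (E1) and (E2) contain no term $I_1^2$, and the right sides contain every other monomial. Hence excitable games form an open set.

The process always starts within distance $O(N^{-1/4})$ of $(p,q)$. The \emph{lifetime} $\tau$ is the exit time from any sufficiently small fixed neighborhood of $(p,q)$. The \emph{extinction time} $T$ is the first time at which only one pair of strategies is left. The first loss of a strategy occurs between $\tau$ and $T$. By the \emph{quasi-stationary distribution} we mean the time-averaged law of the rescaled intensities,
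\[
\mu_N(\cdot)=\frac1{\E\tau}\,\E\int_0^\tau\one\{\sqrt N I(t)\in\cdot\}\,dt .
\]
Throughout, $N$ is large, $C$ and $\delta$ are positive constants independent of $N$ that may change from line to line, and $\asymp$ denotes bounds in both directions with such constants.

\begin{theorem}\label{th:small}
Let $n\le3$. For almost every elliptic game, either $\log\E\tau\asymp N$ or $\E\tau\asymp\sqrt N$. For $n=3$ both cases occur on open sets.
\end{theorem}

\begin{theorem}\label{th:life}
For an excitable game put $\alpha=c_{21}/(2c_{11})$. Then
\[
\E\tau\asymp N^\alpha,\qquad
\Prob(\tau\le t)\asymp\min(1,t/N^\alpha)\quad\text{for all }t\ge C\sqrt N .
\]
The distributions $\mu_N$ converge weakly to a law $\mu$. For $j>0$, the moment $\int|J|^{j/2}\mu(dJ)$ of the rescaled distance is finite if and only if $j<4\alpha$.
\end{theorem}

\begin{theorem}\label{th:exist}
(a) For every $\alpha_0>1/2$ there is an open set of excitable $4\times4$ games on which $\alpha$ is a non-constant analytic function taking the value $\alpha_0$.

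(b) For every $\alpha_0>1$ there is such a set of $5\times5$ games, for each of which also
\[
\Prob(T\le t)\asymp\min(1,t/N^\alpha)\quad\text{for all }t\ge C\sqrt N .
\]
\end{theorem}

\section{Deterministic dynamics}\label{sec:det}

The matrix $c$ is constrained by the fact that~\eqref{eq:rep} contracts volume.

\begin{lemma}\label{lem:vol}
For every $l$ one has $c_{ll}+\sum_kc_{kl}<0$.
\end{lemma}

\begin{proof}
In the coordinates $\log(x_i/x_n)$, $\log(y_i/y_n)$, the divergence of~\eqref{eq:rep} is
\[
-\mathrm{Var}_x(Ay)/(x\cdot Ay)^2-\mathrm{Var}_y(Bx)/(y\cdot Bx)^2 .
\]
Its quadratic part is negative definite. Passing to~\eqref{eq:nf} adds the time derivative of a function, and the quadratic part of this derivative has zero average over the phases of $z$. The quadratic part of the divergence of~\eqref{eq:nf} is $\sum_l(c_{ll}+\sum_kc_{kl})I_l$.
\end{proof}

In particular, $c_{21}>c_{11}>0$ requires a third mode, and hence four strategies.

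\paragraph{Escape orbits.}
Consider any system~\eqref{eq:nf} with $c_{11}>0$ and $c_{k1}\le\kappa c_{11}$, where $\kappa>1$ and $M>30\kappa$. Write $z_1=re^{i\theta}$ and $z'=(z_2,\dots,z_d)$, and define
\[
R=\frac{|z'|^2}{r^{2\kappa}},\qquad
\Theta=\theta-\int^r\frac{\omega_1+\mathrm{Im}\,P_1(u^2,0)}{u\,\mathrm{Re}\,P_1(u^2,0)}\,du .
\]
For $R\le1$ and small $r$, Eq.~\eqref{eq:nf} gives
\begin{equation}\label{eq:horn}
\dot r=\tfrac12c_{11}r^3(1+o(1)),\quad
\dot R\le C(r^4+r^{2\kappa})R+Cr^{M-\kappa},\quad
\dot\Theta=O(Rr^{2\kappa-2}+r^{M-3}).
\end{equation}
The \emph{horn} $\{|z'|\le r^{M/3}\}$ is forward invariant until $r$ reaches a fixed small value $r_1$, because $M/3>\kappa$. An \emph{escape orbit} is an orbit with $r\to0$ and $R\to0$ as $t\to-\infty$. This notion does not depend on the choice of normal coordinates. By~\eqref{eq:horn}, such an orbit has $R=O(r^{M-\kappa-2})$, so it starts in the horn.

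\begin{lemma}\label{lem:esc}
For every angle $\Theta_0$ there is exactly one escape orbit with $\Theta\to\Theta_0$ as $t\to-\infty$. It depends continuously on the vector field. If it converges to a sink, then so do the orbits of all points of the horn with $r$ small and $\Theta$ close to $\Theta_0$.
\end{lemma}

\begin{proof}
Use $r$ as the independent variable in the horn. Below level $r$, the angle $\Theta$ varies by $O(r^{M/3})$. Take points of the horn with $r\to0$ and $\Theta\to\Theta_0$. Their orbits accumulate, by compactness, on escape orbits with limit $\Theta_0$.

The equation for $(\Theta,z')$ consists of a diagonal linear part, whose real parts are $c_{k1}/(c_{11}r)+O(r)$ for $z_k$ and zero for $\Theta$, and a remainder with bounded Lipschitz constant. The distance between two solutions therefore grows no faster than $r^{\kappa+1}$. For two escape orbits with the same limit it is $O(r^{M/3})$ as $r\to0$, so it vanishes. All bounds are locally uniform in the vector field. The remaining claims follow from compactness, uniqueness and the openness of basins.
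\end{proof}

We call a game \emph{trapping} if one of its escape orbits converges to a strict Nash equilibrium. Such an equilibrium is a hyperbolic sink of~\eqref{eq:rep}, so trapping is an open property among excitable games.

\paragraph{The third order coefficients.}
Choose bases $(e_k)$ and $(f_k)$ of the functions of mean zero in $L^2(p)$ and $L^2(q)$, with dual bases $(e_k^*)$ and $(f_k^*)$. For a small selection strength $w$ put
\begin{equation}\label{eq:game}
A_{ij}=1+w\sum_k\omega_ke_k(i)f_k^*(j),\qquad
B_{ji}=1-w\sum_k\omega_kf_k(j)e_k^*(i).
\end{equation}
Write $x\propto p\exp\sum u_ke_k$ and $y\propto q\exp\sum v_kf_k$. Let $\bar x_k=\sum_ie_k^*(i)x_i$ and $\bar y_k=\sum_jf_k^*(j)y_j$. In the time variable $wt$, which we use for the rest of this section,
\begin{equation}\label{eq:uv}
\dot u_k=\frac{\omega_k\bar y_k}{x\cdot Ay},\qquad
\dot v_k=-\frac{\omega_k\bar x_k}{y\cdot Bx}.
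\end{equation}
We take $z_k=u_k-iv_k$ to first order, and set $a^k_{ij}=\E_p[e_k^*e_ie_j]$ and $b^k_{ij}=\E_q[f_k^*f_if_j]$.

\begin{lemma}\label{lem:coef}
Let $d_k=\omega_k^2(\E_pe_k^2+\E_qf_k^2)/4$. Then
\[
(1+\delta_{kl})c_{kl}=\sum_j\phi^l_{kj}-2wd_k\delta_{kl},
\]
where
\[
\phi^l_{kj}=-\phi^l_{jk}
=\big(a^k_{lj}b^j_{lk}-a^j_{lk}b^k_{lj}\big)\,
\frac{\omega_j\omega_k\omega_l(\omega_j^2+\omega_k^2-\omega_l^2)}
{2\,[\omega_j^2-(\omega_k+\omega_l)^2]\,[\omega_j^2-(\omega_k-\omega_l)^2]} .
\]
\end{lemma}

\begin{proof}
The quantity $I_k(cI)_k$ is the phase average of the quartic part of $\frac d{dt}(u_k^2+v_k^2)$, expressed in normal coordinates. To first order, $u_k=r_k\cos\theta_k$ and $v_k=-r_k\sin\theta_k$. We have $\bar x_k=u_k+\frac12\sum a^k_{ij}u_iu_j+\dots$, and similarly for $\bar y_k$. The cubic parts of $\bar x_k,\bar y_k$ contribute terms that are odd in the phases and average to zero. The denominators contribute the average of $-2\omega_ku_kv_k(x\cdot Ay-y\cdot Bx)$, which is $-wd_kI_k^2$.

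It remains to insert the second order responses $u^{(2)},v^{(2)}$ into
\[
\omega_k\sum_{l,j}\big(b^k_{lj}u_kv_lv_j-a^k_{lj}v_ku_lu_j\big).
\]
Insertion in the first factors gives the time derivative of $(u_k^{(2)})^2+(v_k^{(2)})^2$, with average zero. Insertion in the other factors gives
\begin{equation}\label{eq:avg}
2\omega_k\sum_{l,j}\big\langle b^k_{lj}u_kv_lv_j^{(2)}-a^k_{lj}v_ku_lu_j^{(2)}\big\rangle .
\end{equation}
For $l\neq k$, only the harmonics $\theta_\pm=\theta_k\pm\theta_l$ matter. With $\Omega_\pm=\omega_k\pm\omega_l$, these components of the response are
\begin{align*}
u_j^{(2)}&=\frac{r_kr_l\omega_j}2\sum_\pm
\frac{-\omega_ja^j_{kl}\cos\theta_\pm\pm\Omega_\pm b^j_{kl}\sin\theta_\pm}{\omega_j^2-\Omega_\pm^2},\\
v_j^{(2)}&=\frac{r_kr_l\omega_j}2\sum_\pm
\frac{\pm\omega_jb^j_{kl}\cos\theta_\pm+\Omega_\pm a^j_{kl}\sin\theta_\pm}{\omega_j^2-\Omega_\pm^2}.
\end{align*}
The $(l,j)$ term of~\eqref{eq:avg} is therefore
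\[
\frac{\omega_k\omega_jI_kI_l}4\big(a^k_{lj}b^j_{lk}-a^j_{lk}b^k_{lj}\big)
\Big[\frac{\Omega_+}{\omega_j^2-\Omega_+^2}-\frac{\Omega_-}{\omega_j^2-\Omega_-^2}\Big]
=\phi^l_{kj}I_kI_l .
\]
For $l=k$ the forcing, and hence the result, carries an extra factor $1/2$.
\end{proof}

\paragraph{Four strategies: proof of Theorem~\ref{th:exist}(a).}
Fix rationally independent $\omega_1,\omega_2,\omega_3>0$, and let $p=q$ be uniform. Put $g_0=(1,1,1,-3)/\sqrt3$. Let $g_1+ig_2$ equal $\sqrt{8/3}\,e^{i(\pi/12+2\pi j/3)}$ at $j=1,2,3$, and zero at $j=4$. These three functions are orthonormal with mean zero. For $k,l\in\{1,2\}$,
\[
\E g_1^2g_2=-\E g_1g_2^2=\tfrac1{\sqrt3},\qquad
\E g_0g_kg_l=\tfrac{\delta_{kl}}{\sqrt3},\qquad
\E g_0^2g_k=0,\qquad \E g_0^3=-\tfrac2{\sqrt3}.
\]
Take $(f_1,f_2,f_3)=(g_1,g_2,g_0)$ and $e_k=\lambda_k\hat e_k$, where $\lambda_1=1$ and
\[
\hat e_1=g_1\cos\psi+g_0\sin\psi,\qquad \hat e_2=g_0\cos\psi-g_1\sin\psi,\qquad \hat e_3=g_2 .
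\]
The first factor of $\phi^l_{kj}$ becomes $t_{jkl}\lambda_l(\lambda_j/\lambda_k-\lambda_k/\lambda_j)$, where $t_{jkl}=\E[\hat e_j\hat e_k\hat e_l]\,\E[f_jf_kf_l]$. The moments above give
\[
t_{112},\,t_{113}=\tfrac13+O(\psi),\quad t_{122}=\tfrac43\psi+O(\psi^2),\quad
t_{223}=O(\psi^2),\quad t_{123}=t_{133}=t_{233}=0 .
\]

Let $\kappa_0>1$. Since $\lambda-1/\lambda$ takes every real value, we can choose $\lambda_2,\lambda_3>0$ such that $\phi^1_{12}=-\kappa_0$ and $\phi^1_{13}=\kappa_0+2$ at $\psi=0$. Then $\lambda_2\ne1$, so $\phi^2_{12}$ has a simple zero at $\psi=0$. Choose $\psi=O(w)$ with $\phi^2_{12}=-wd_2$. By Lemma~\ref{lem:coef}, the columns of $c$ are
\begin{equation}\label{eq:cols}
(1,\kappa_0,-\kappa_0-2)+O(w),\qquad -wd_2(1,\tfrac12,0)+O(w^2),\qquad -wd_3(0,0,1).
\end{equation}

After scaling the columns, $c$ thus tends as $w\to0$ to a matrix of the following form. Its first column is $(1,\kappa,c_{31},\dots)$ with $c_{k1}\le0$ for $k\ge3$. Its second column is $(-2\kappa,-\kappa,0,\dots)$. In the other columns the only nonzero entries are $c_{kk}=-L$, where $L$ is at our disposal. For any such matrix the left side of (E1) is
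\[
\kappa^2I_1I_2+\kappa(\kappa-1)I_2^2+\kappa\sum_{k\ge3}\big[(1-c_{k1})I_1I_k-I_2I_k+LI_k^2\big],
\]
and that of (E2) is $\sum_{k\ge3}[(1-c_{k1})I_1I_k+LI_k^2]$. So (E1)--(E3) hold for large $L$, and the game is excitable for small $w$. Finally, $\kappa=\kappa_0+O(w)$ and $\partial\kappa/\partial\kappa_0=1+O(w)$. We can therefore adjust $\kappa_0$ to obtain $\kappa=2\alpha_0$, and $\kappa$ is not locally constant.\qed

\paragraph{Five strategies.}
To connect an escape orbit to the boundary, we add a rare male strategy that takes over as soon as $u_1$ exceeds a threshold.

\begin{lemma}\label{lem:trap}
For every $\alpha_0>1/2$ there is an excitable, trapping $5\times5$ game at which $\alpha=\alpha_0$ and $\alpha$ is not locally constant.
\end{lemma}

\begin{proof}
Consider~\eqref{eq:uv} for the four-strategy bases, with $w=\psi=0$ and $\kappa_0=2\alpha_0$. Lemma~\ref{lem:esc} applies to this system. Fix one of its escape orbits, and a positive regular value $r_0$ that $u_1$ attains along it. At the first time $t_0$ with $u_1=r_0$ we have $\bar y_1>0$.

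\emph{The game.} For large $K$ put $w=K^{-2}$ and $\varepsilon=e^{-Kr_0}$, and take $\psi$ as above. Give a fifth strategy the weight $\varepsilon$ in $p$ and $q$, and the others the weight $(1-\varepsilon)/4$. Extend $e_k,f_k$ by zero. As new bases take
\[
(e_1+K\one_5,\ e_2,\ e_3,\ \one_5+\varepsilon e_1)\quad\text{and}\quad(f_1,\ f_2,\ f_3,\ -\one_5),
\]
with their means subtracted. The frequency $\omega_4=\sigma$ is chosen last, very small and rationally independent of the others. Then the matrices~\eqref{eq:game} are positive.

Let $\iota=(\one_5-\varepsilon)/(\varepsilon(1-\varepsilon))$, and let $\bar e_k$ be the old dual functions, extended by zero and divided by $1-\varepsilon$. The new dual bases are
\[
\Big(\frac{\bar e_1-\varepsilon\iota}{1-\varepsilon K},\ \bar e_2,\ \bar e_3,\ \frac{\iota-K\bar e_1}{1-\varepsilon K}\Big)
\quad\text{and}\quad
\Big(\frac{f_1}{1-\varepsilon},\ \frac{f_2}{1-\varepsilon},\ \frac{f_3}{1-\varepsilon},\ -\iota\Big).
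\]

\emph{It is excitable.} The constants $a^k_{ij},b^k_{ij},d_k$ with indices at most $3$ change by $O(\varepsilon K^2)=o(w^2)$. For $k,l\le3$ we have $\phi^l_{k4}=O(\sigma)$. Hence~\eqref{eq:cols} still holds, with fourth entries $O(\sigma)$. Since $b^j_{4k}=0$ for $j\ne k$, the fourth column is exactly $(0,0,0,-wd_4)$. So (E1)--(E3) hold as before.

Since $\E_q[f_1f_kf_4]=0$ for $k\ne1$, we have $c_{41}=\phi^1_{41}$. Here $b^4_{11}=1$, $b^1_{14}=\varepsilon$, $a^1_{14}=O(\varepsilon K)$ and $a^4_{11}=K^2+O(K)$. Thus
\[
c_{41}=-\tfrac18\sigma\varepsilon K^2(1+o(1))<0 .
\]
As before, we adjust $\kappa_0$ as a function of $K$ and $\sigma$ so that $\alpha=\alpha_0$.

\emph{Trapping for $\sigma=0$.} In this case $\{u_4=v_4=0\}$ is invariant and carries a six-dimensional system. As $K\to\infty$, it converges, with all derivatives and on compact subsets of $\{u_1<r_0\}$, to the system with which we started. By Lemma~\ref{lem:esc}, it has an escape orbit that approximates the chosen one at any fixed time before $t_0$.

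The velocities~\eqref{eq:uv} are bounded uniformly in $K$. So at a fixed time shortly after $t_0$ we have $u_1\ge r_0+\delta$ and $\bar y_1\ge2\delta$, uniformly in $K$. Then $\log(x_5/(1-x_5))\ge\delta K-C$, and this quantity grows at a rate of order $K$ as long as $\bar y_1\ge\delta$. During that period $\int(1-x_5)\,dt=o(1)$. At $x_5=1$ one has $\bar x_1=-1/(1-\varepsilon K)$ and $\bar x_2=\bar x_3=0$. Hence $v_1$ grows linearly, while $v_2,v_3$ change by $o(1)$ in total. Since $\bar y_1$ increases with $v_1$, the period never ends.

The orbit therefore converges to the pair $(5,j^*)$, where $j^*$ is the unique maximum point of $f_1$. Against $j^*$, male strategy 5 is the unique best reply because $K$ is large. Against strategy 5, the female payoffs are $1+w\omega_1f_1(j)/(1-\varepsilon K)$. So $(5,j^*)$ is a strict equilibrium.

We now fix $K$. By Lemma~\ref{lem:esc}, there are an arbitrarily small $r_2$ and an angle $\theta_2$ such that the compact set
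\begin{equation}\label{eq:disc}
\{z_1=r_2e^{i\theta_2},\ |(z_2,z_3)|\le r_2^{M/3},\ z_4=0\}
\end{equation}
lies in the basin of $(5,j^*)$. For small $\sigma$, so does a fixed neighborhood of this set.

\emph{Trapping for small $\sigma>0$.} The full normal form is not uniform in $\sigma$, so we first remove only the monomials that do not commute with the rotations of $z_1,z_2,z_3$. The divisors involved stay away from zero. With $\zeta=z_4$ we obtain, smoothly in $\sigma\ge0$,
\[
\dot z_k=z_k(i\omega_k+\tilde P_k)+O(|z|^M)\quad(k\le3),\qquad
\dot\zeta=\sigma\big(i\zeta+\tilde P_4+O(|z|^M)\big).
\]
The $\tilde P_k$ are polynomials in $I_1,I_2,I_3,\zeta,\bar\zeta$, and $\tilde P_4=O(|z|^2)$. For $\sigma=\zeta=0$ this is the normal form used in~\eqref{eq:disc}. For $k\le3$, the part of $\tilde P_k$ that is linear in $\zeta,\bar\zeta$ is $\frac i2\omega_k(a^k_{k4}u_4+b^k_{k4}v_4)$, which is purely imaginary.

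Let $\varrho$ be the coefficient of $I_1$ in $\tilde P_4$, and consider
\[
\mathcal K=\{|(z_2,z_3)|\le r^{M/3},\ |\zeta-i\varrho r^2|\le(|\varrho|+1)r^2\}.
\]
On $\mathcal K$, the real part of $\tilde P_k$ equals $(c_{k1}/2+O(\sigma))r^2+O(r^4)$ for $k\le3$, where $c_{k1}$ is taken at $\sigma=0$. Hence $\dot r\asymp r^3$. Also $\frac d{dt}|\zeta-i\varrho r^2|\le|\varrho|\frac d{dt}r^2+C\sigma r^4$. So $\mathcal K$ is forward invariant up to a level of $r$ that does not depend on $\sigma$. We take $r_2$ below this level.

For fixed $\sigma>0$, the remaining normalization commutes with the three rotations. On the surface $\{z'=0\}$ of the final coordinates we therefore have $z_2=z_3=0$ and $\zeta=i\varrho r^2+O(r^4)$. Small circles $\{r=\mathrm{const}\}$ of this surface thus lie in $\mathcal K$. The flow carries each of them to level $r_2$ with winding number one in $\theta$, so one of its points arrives with $\theta=\theta_2$. Shrinking the circles yields an escape orbit in $\mathcal K$ that passes through $z_1=r_2e^{i\theta_2}$.

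At that point $|\zeta|\le Cr_3^2+C(r_3)\sigma$ for every $r_3<r_2$, because the passage from level $r_3$ to level $r_2$ takes bounded time. For small $\sigma$ the orbit therefore passes close to~\eqref{eq:disc}, and it converges to $(5,j^*)$.
\end{proof}

\section{Stochastic description}\label{sec:stoch}

We now measure time in units of $\sqrt N$ generations, and put
\[
\nu=N^{-1/2},\qquad Z=z/\sqrt\nu,\qquad J=I/\nu,\qquad S=1+|J|,\qquad a=\nu S .
\]
Thus $S$ is the size of a fluctuation on the anomalous scale, and $a$ is its true size. We work where $a$ is small.

Let $F$ be the vector field~\eqref{eq:nf} in these units, without its remainder, and let $F^0$ be its linear part. Jumps of $Z$ have size $O(\nu^{3/2})$. Taylor expansion of the generator gives
\[
\cL f=(F+E)\cdot\nabla f+\mathsf D:\nabla^2f+O(\nu^{3/2}\sup|\nabla^3f|).
\]
Here $|E|\le C(\sqrt\nu+S^{3/2}a^{(M-3)/2})$, and $\mathsf D=\mathsf D_0+O(\sqrt a)$ with a constant positive definite matrix $\mathsf D_0$. The supremum is over the range of one jump.

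The phase average of $\mathsf D_0:\nabla^2$ is $\Delta=\frac14\sum D_k\Delta_{Z_k}$, with constants $D_k>0$. Since the $\omega_k$ are positive and distinct, there is a constant matrix $G$ with
\[
[\nu F^0\cdot\nabla,\ G:\nabla^2]=\Delta-\mathsf D_0:\nabla^2 .
\]
We use the perturbed test functions $f^\sharp=f+\nu G:\nabla^2f$, a standard device~\cite{EK}.

\begin{lemma}\label{lem:avg}
Suppose that, within one jump of a given point, $|\nabla^jf|\le CS^{j/2}W$ for $1\le j\le5$ and $|\nabla^2(F\cdot\nabla f)|\le CS^2W$. Then, at this point, $f^\sharp=f+O(aW)$ and
\[
\cL f^\sharp=F\cdot\nabla f+\Delta f+O\big(\sqrt a\,SW+S^{3/2}a^{(M-3)/2}|\nabla f^\sharp|\big).
\]
\end{lemma}

\begin{proof}
Commute $F\cdot\nabla$ with $\nu G:\nabla^2$. The commutator with $F^0$ turns $\mathsf D_0:\nabla^2f$ into $\Delta f$. The commutator with $F-F^0$ is $O(aSW)$, because $|\nabla^j(F-F^0)|\le CS^{(3-j)/2}$. The terms $\nu G:\nabla^2(F\cdot\nabla f)$ and $\mathsf D:\nabla^2(f^\sharp-f)$ are $O(aSW)$ as well. The terms $(\mathsf D-\mathsf D_0):\nabla^2f$, $\sqrt\nu\,|\nabla f^\sharp|$ and $\nu^{3/2}|\nabla^3f^\sharp|$ are $O(\sqrt a\,SW)$.
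\end{proof}

For smooth, compactly supported $f(J)$ it follows that $f^\sharp\to f$ and $\cL f^\sharp\to\cA f$ uniformly, where
\begin{equation}\label{eq:diff}
\cA=\sum_k\big[J_k(cJ)_k\,\partial_k+D_k(J_k\partial_k^2+\partial_k)\big].
\end{equation}
The martingale problem for $\cA$ is well posed up to explosion, by the Yamada--Watanabe criterion. Hence $J$ converges in law to the diffusion~\eqref{eq:diff}, up to exit from bounded sets~\cite[Ch.~4]{EK}. This diffusion is the image of a non-degenerate diffusion in $\mathbb C^d$. It therefore enters any given open set within unit time with a probability that is bounded below on compact sets of starting points. The same then holds for the Moran process.

Now let the game be excitable. We measure the distance from the $J_1$ axis by
\[
m=1-J_1/S\ge1/S,\qquad s=\Gamma_0SJ_2/D_2,\qquad\text{where }\Gamma_0=(\kappa+1)c_{11}.
\]
We also write
\[
H=S^{\kappa+1},\qquad Y=\nu^{\kappa-1}H=a^{\kappa-1}S^2,\qquad U=Y/(1+s).
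\]
Note that $(1+s)/S^2\le Cm$.

Let $\cD=S^{-1}\sum J_k(cJ)_k\partial_k$. Put $\gamma=J\cdot cJ/S^2$, $\Gamma=(\kappa+1)\gamma$ and $g=(cJ)_2/S-\kappa\gamma$. Then
\[
\cD\log S=\gamma,\qquad \cD\log H=\Gamma,\qquad \cD\log s=\Gamma+g,\qquad
\Gamma-\Gamma_0,\ g,\ \cD m=O(m).
\]
For large $S$, conditions (E1)--(E3) give, in this order,
\begin{equation}\label{eq:signs}
g\ge\delta m-\frac CS,\qquad
\cD m\le-\delta m(1-m)+\frac{CJ_2}S,\qquad
\gamma\le-\delta+C\Big(1-m+\frac{J_2}S\Big).
\end{equation}
For the second inequality use $\cD m=-(1-m)[S(cJ)_1-J\cdot cJ]/S^2$ and $c_{11}>0$.

Let $f$ be a function of $(S,m,s)$ whose iterated derivatives under $S\partial_S$, $m\partial_m$ and $(1+s)\partial_s$ are $O(W)$. The chain rule gives $|\nabla^jf|\le C(S/(1+s))^{j/2}W$ and
\begin{equation}\label{eq:A}
\cA f/S=\cD f+\Gamma_0(s\partial_s^2+\partial_s)f+O(W/S).
\end{equation}
Since $S^2/(1+s)=Ua^{1-\kappa}$, Lemma~\ref{lem:avg} yields
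\begin{equation}\label{eq:LA}
\cL f^\sharp=\cA f+O(\sqrt a\,SW)\qquad\text{where }U\le1 .
\end{equation}
By~\eqref{eq:A}, the function $He^{-s}$ is nearly harmonic close to the axis. Both bounds on the escape rate rest on this fact.

\begin{lemma}\label{lem:lyap}
For every small $\rho$ there are a constant $S_0$ and functions $V\ge0$, bounded uniformly in $N$ on bounded sets of $J$, such that $V\ge\delta\nu^{1-\kappa}$ for $\rho\le a\le2\rho$ and
\[
\cL V\le-\delta\sqrt S+C\one\{S\le S_0\}\qquad\text{for }a\le2\rho .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a strict Lyapunov function for $\cA$.} Choose $\ell>1$ close to $1$, then $\eta>0$ much smaller than $\ell-1$, and then $K$ large. Let $\varphi(m)$ be smooth, equal to $0$ for $m\le1/3$ and to $1$ for $m\ge2/3$. Put
\[
\Psi_0=m^\eta H\,F_1^{1-\varphi}F_0^{\varphi},\qquad
F_1=(1+s)^{-\ell}+Ke^{-s},\qquad F_0=(K+s)^{-\ell}.
\]
The rate $\cA\Psi_0/(S\Psi_0)$ is bounded. For large $S$ it is negative, and bounded away from zero, in three regions.
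\begin{itemize}
\item For $s\ge s_0$ with $s_0$ large, $F_1/F_0$ is close to $1$. The rate is then $-(\ell-1)\Gamma-\ell g+O(\eta)$, up to an error that vanishes as $s_0,S\to\infty$. By~\eqref{eq:signs} it is at most $-(\ell-1)\Gamma_0/2$.
\item For $s\le s_0$ and $m\le m_0$ with $m_0$ small, we have $J_2/S=O(S^{-2})=o(m)$. The rate is at most
\[
-\delta\eta+\Gamma_0\,\frac{sF_1''+(1+s)F_1'+F_1}{F_1}+O(m),
\]
with $\delta$ independent of $K$. The numerator is at most $C(1+s)^{-\ell-1}$, because $e^{-s}$ does not contribute to it. The fraction is thus at most $C\min(1/(1+s),e^s/K)$, which is uniformly small for large $K$.
\item For $s\le s_0$ and $m\ge1-m_0$, we have $\Gamma\le-\delta$. Up to $O(\eta+1/K)$, the rate is a convex combination of $\Gamma$ and $-(\ell-1)\Gamma-\ell g$.
\end{itemize}
To cover the remaining region, put $\Psi=\Psi_0\exp\{Lm(1+s)^{-1/L^2}\}$. The $s$-derivatives of the new factor change the rate by $O(1/L)$. Its $m$-derivative adds at most
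\[
L(1+s)^{-1/L^2}\big[-\delta m(1-m)+CJ_2/S\big].
\]
The positive part is $O(LS^{-2/L^2})$, since $J_2/S\le\min(1,Cs/S^2)$. Taking $L$ and then $S_0$ large, we obtain
\begin{equation}\label{eq:Psi}
\cA\Psi\le-\delta S\Psi\quad(S\ge S_0),\qquad
\Psi\asymp m^\eta H(1+s)^{-\ell}\ge\delta S^{\kappa+1-2\ell-\eta}\ge\delta .
\end{equation}

\emph{Step 2: the correct size at the exit.} Define
\[
\Psi_1=\Big(1+\frac1{1+Y}\Big)He^{-s},\qquad
\Psi_2=(1-a^\eta)YHF_2,\qquad F_2=\frac1{(1+s)^2}+\frac7{(1+s)^3}.
\]
Suppose that $U\le1$. Then $a^{\kappa-1}\le(1+s)/S^2\le Cm$, so $\sqrt a\le Cm^\eta$. By~\eqref{eq:A} and~\eqref{eq:LA},
\[
\cL\Psi_1^\sharp/S\le-\Gamma_0Y(1+Y)^{-2}He^{-s}+C\Psi .
\]
Likewise, $\cL\Psi_2^\sharp/(S\Psi_2)$ equals
\[
\frac{gsF_2'+\Gamma_0[sF_2''+(1+s)F_2'+2F_2]+(\Gamma-\Gamma_0)(sF_2'+2F_2)}{F_2}
-\frac{\eta\gamma a^\eta}{1-a^\eta}+O\Big(\sqrt a+\frac1S\Big).
\]
The term with $g$ is at most $-\delta ms/(1+s)+C/S$. The square bracket is non-positive for $s\ge84$. The term with $\Gamma-\Gamma_0$ is $O(m/(1+s))$. Since $\gamma=c_{11}+O(m)$ and $\eta<1/2$, the terms with $a^\eta$ and $\sqrt a$ sum to at most $Cma^\eta$, which is at most $\delta m$ for small $\rho$. The whole expression is therefore at most
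\[
C\big(\one\{s<84\}+m/(1+s)+1/S\big).
\]
Using $\Psi_2\le CH/(1+s)$ and $1+s\le CS^2$, we get
\[
\cL\Psi_2^\sharp/S\le CYH\one\{s<84\}+C\Psi .
\]

For $s<84$ we have $Y\le85$. Hence, for suitable $C_2\gg C_1\gg1$, the sum $\Phi=\Psi_2+C_1\Psi_1+C_2\Psi$ satisfies $\cL\Phi^\sharp\le-S\Psi$ wherever $U\le1$ and $S\ge S_0$.

The correction $\Psi_1^\sharp-\Psi_1$ is $O(\sqrt a\,\Psi)$ for $U\le1$, and $O(a\Psi_2)$ for $U\ge1$. So $\Phi^\sharp\asymp\Phi$ everywhere, and
\[
\delta_1U^2\le\nu^{\kappa-1}\Phi^\sharp\le C(U+U^2),
\]
with constants independent of small $\rho$. The truncation $\bar\Phi=\min(\Phi^\sharp,\delta_1\nu^{1-\kappa})$ takes its maximal value on $\{U\ge1\}$, and it equals $\Phi^\sharp$ on some set $\{U\le u_0\}$. Consequently
\[
\cL\bar\Phi\le-\delta S\,\one\{U\le u_0\}+C\one\{S\le S_0\}.
\]
For $a\ge\rho$ we have $U\ge\delta\rho^{\kappa-1}$, so $\bar\Phi$ is of order $\nu^{1-\kappa}$ there.

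\emph{Step 3: the set $U>u_0$.} Here $J_2/S+S^{-2}\le Ca^{\kappa-1}$. The function $\Psi_3=1+m+(2m-1)a^\eta$ has $|\nabla^j\Psi_3|\le CS^{-j/2}$. Lemma~\ref{lem:avg} gives, everywhere,
\[
\cL\Psi_3^\sharp/S=(1+2a^\eta)\cD m+\eta(2m-1)\gamma a^\eta+O(\sqrt a+1/S).
\]
This is bounded. On $\{U>u_0\}$ we have $(2m-1)\gamma\le-\delta$ near $m=0$ and near $m=1$. By~\eqref{eq:signs}, the right side is then at most $-\delta a^\eta\le-\delta S^{-1/2}$ on this set, provided $\eta<(\kappa-1)/4$. We take for $V$ the sum of $\bar\Phi$ and a small multiple of $\Psi_3^\sharp$.
\end{proof}

\section{Extinction time}\label{sec:ext}

We now bound the probability of a macroscopic burst from below. To reach the strict equilibrium, the burst must also have the right phase.

\begin{lemma}\label{lem:try}
Let the game be excitable, $\rho$ small and $S_0$ given. From every state with $S\le S_0$, the process reaches $\{I_1\ge\rho\}$ within time $C$ with probability at least $\delta\nu^{\kappa-1}$. If $\kappa>2$, an open arc is given and $\rho$ is small enough, we may also require that it arrives in the horn, with $\Theta$ in this arc.
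\end{lemma}

\begin{proof}
\emph{Step 1.} Let $S_1$ be large. By the diffusion limit, with probability bounded below the process reaches within unit time a state with
\[
S_1<S<2S_1,\qquad s<1,\qquad J_*:=\sum_{k\ge3}J_k<1/S_1 .
\]
We restart the clock there.

\emph{Step 2.} For $\beta\in(0,1]$ put
\[
\chi=\frac1{1+\beta Y},\qquad \tilde s=\chi s,\qquad h=\chi He^{-\tilde s}\le\frac{\nu^{1-\kappa}}\beta .
\]
Fix $\vartheta\in(0,1/2)$ with $\vartheta c_{11}<-c_{k1}$ for all $k\ge3$, and then a much smaller $\eta>0$. Let $a_*=N^{-1/(6\kappa)}$. We stop the process as soon as one of the conditions
\[
a<a_*,\qquad S>\sqrt{S_1},\qquad \tilde s<S^\eta,\qquad J_*<S^{-\vartheta},\qquad t<1
\]
fails. The stop is \emph{good} if only the first one fails.

Before the stop, $a\le S^{-1/(3\kappa)}$ and $J_2/S\le C\tilde s(S^{-2}+a^{\kappa-1})$. Thus $m+\sqrt a$, multiplied by any fixed power of $1+\tilde s$, is $O(S^{-2\eta})$ for small $\eta$. Also $Sa^{(M-4)/2}\le1$, so the last error in Lemma~\ref{lem:avg} is bounded by the first.

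Write $\cB k=(\partial_t+\cL)(hk)^\sharp/(Sh)$. We apply Lemma~\ref{lem:avg} and~\eqref{eq:A}, with $W$ equal to $h$ times a fixed power of $1+\tilde s$. For the functions $k(S,\tilde s)$ used below this gives
\[
\cB k=c_{11}S\partial_Sk+\chi\Gamma_0\big[\tilde s\,\partial_{\tilde s}^2k+(1-\tilde s)\partial_{\tilde s}k\big]+O(S^{-2\eta}).
\]
In particular, $\cB k=O(S^{-2\eta})$ for
\[
k_0=1\qquad\text{and}\qquad k_1=(1-\chi)(\tilde s-1).
\]
Next let
\[
k_2=\big(2\Gamma_0/(\eta c_{11})+\tilde s\big)S^{-\eta}+S^\vartheta J_*+t .
\]
Its first term contributes at most $-\Gamma_0S^{-\eta}$ to $\cB k_2$. The second has $\cD(S^\vartheta J_*)\le0$ and a diffusion term $O(S^{\vartheta-1})$. The third contributes $1/S$. Hence $\cB k_2\le-\delta S^{-\eta}$.

For the phase, assume $\kappa>2$. Put $\xi=1/(\nu S^2)$ and, for integers $j\ne0$,
\[
k^{(j)}=\exp(ij\Theta-j^2c_*\xi^2),\qquad c_*=D_1\omega_1^2/(4c_{11}^3).
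\]
From the definition of $\Theta$,
\[
|\nabla^l\Theta|\le C\xi S^{1-l/2},\qquad
|\nabla\Theta|^2=(2\omega_1/c_{11})^2\xi^2S\,(1+O(a+m)),
\]
and
\[
|F\cdot\nabla\Theta|/S\le C\xi(J_2+J_*)\le C\tilde s(\xi/S+a^{\kappa-2})+C\xi S^{-\vartheta}.
\]
The Gaussian factor absorbs all powers of $\xi$, so Lemma~\ref{lem:avg} applies to $hk^{(j)}$. The diffusion of $\Theta$ contributes $-j^2D_1(\omega_1/c_{11})^2\xi^2k^{(j)}$ to $\cB k^{(j)}$. The drift of $\xi$ contributes $4j^2c_*c_{11}\xi^2k^{(j)}$, and the two cancel. The mixed term with $\nabla_{Z_1}h$ is $O((1+\tilde s)/S)$. So $\cB k^{(j)}=O(S^{-2\eta})$ as well.

We now apply optional stopping. Let $h_0\asymp S_1^{\kappa+1}$ be the initial value of $h$. Let $o(1)$ refer to $N\to\infty$ followed by $S_1\to\infty$. All corrections $(hk)^\sharp-hk$ are $o(1)h$. The functions $k_0$ and $k_2$ together give
\[
\E\int S^{1-\eta}h\,dt=o(h_0),\qquad \E[hk_2]=o(h_0),\qquad \E h=(1+o(1))h_0,
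\]
where the last two expectations are taken at the stop. At a bad stop, either $k_2\ge1$ or $h\le S_1^{(\kappa+1)/2}$. So bad stops contribute $o(h_0)$ to $\E h$.

Consider the measure $(h/h_0)\,d\Prob$ on good stops. Its mass is $1+o(1)$. As $N\to\infty$, we have $\chi\to1$ and $\xi\to\infty$ at the start, while $\chi\to0$ and $\xi\to0$ at a good stop. The function $k_1\ge-1$ therefore shows that $\tilde s$ has integral at most $1+o(1)$ under this measure. The functions $k^{(j)}$ show that $e^{ij\Theta}$ has integral $o(1)$, so $\Theta$ is asymptotically uniform.

Hence there is a number $s_*$, depending only on the arc, with the following property. The event that the stop is good, $\tilde s\le s_*$, and $\Theta$ lies in the middle half of the arc has measure bounded below. Since $h\le\nu^{1-\kappa}/\beta$, its probability is at least $\delta\nu^{\kappa-1}$. On this event $R\le C\beta s_*+o(1)$. If no arc is prescribed, we omit $k^{(j)}$, and $\kappa>1$ suffices.

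\emph{Step 3.} From here on the noise is negligible. Return to the variables $z$ and to time in generations. While $a_*/4\le I_1\le2\rho$ and $R\le1$, each of the functions $f=1/I_1,\ R,\ \Theta$ satisfies $|\nabla f|^2+|\nabla^2f|\le Ca_*^{-\kappa-2}$. Over a time $C/a_*$, their quadratic variations and second order drift terms are $O(N^{-1}a_*^{-\kappa-3})=o(1)$.

By Doob's inequality, with probability tending to one these functions obey the integrated form of~\eqref{eq:horn} up to $o(1)$. So $1/I_1$ decreases at a rate at least $c_{11}/2$, and it reaches $1/\rho$ within $C/a_*=o(\sqrt N)$ generations. Along the way $\int I_1^j\,dt\le C\rho^{j-1}$ for each $j>1$. Gronwall's inequality gives
\[
R\le C\big(\beta s_*+\rho^{(M-\kappa-2)/2}\big)+o(1).
\]
For $\kappa>2$, the angle $\Theta$ changes by $O(\rho^{\kappa-2})+o(1)$. These constants do not depend on $\beta$. Choosing first $\rho$ and then $\beta$ small keeps $R<1$, puts the end point in the horn, and keeps $\Theta$ in the arc.
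\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:life}]
Every small neighborhood lies between two sets $\{|I|<\rho\}$, so it suffices to estimate $\tau$ for these. We use the rescaled time. Let $\mathcal G(t)$ be the expected time spent in $\{S\le S_0\}$ before $\tau\wedge t$. Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:up}
\nu^{1-\kappa}\,\Prob(\tau\le t)+\E\int_0^{\tau\wedge t}\sqrt S\,dt'\le C(1+\mathcal G(t))\le C(1+t).
\end{equation}

Before time $\tau\wedge t$, start a trial of length $C$, as in Lemma~\ref{lem:try}, whenever $S\le S_0$ and no trial is running. The expected number of trials is at least $\mathcal G(t)/C$. A success implies exit, so at most one trial succeeds. Therefore
\begin{equation}\label{eq:low}
\Prob(\text{a trial succeeds by time }t+C)\ge\delta\nu^{\kappa-1}\mathcal G(t).
\end{equation}

It follows that $\mathcal G(\infty)\le C\nu^{1-\kappa}$, and then $\E\int_0^\tau\sqrt S\,dt\le C\nu^{1-\kappa}$ by~\eqref{eq:up}. For $C\le t\le\delta\nu^{1-\kappa}$, Eq.~\eqref{eq:up} gives first $\Prob(\tau\le t)\le1/2$ and then $\mathcal G(t)\ge\delta t$. Together with~\eqref{eq:low} and monotonicity in $t$, this proves $\E\tau\asymp\nu^{1-\kappa}$ and $\Prob(\tau\le t)\asymp\min(1,\nu^{\kappa-1}t)$ for $t\ge C$. In generations, the time scale is $\nu^{-\kappa}=N^\alpha$.

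The bound on $\E\int\sqrt S\,dt$ shows that the $\mu_N$ are tight. By~\eqref{eq:Psi}, the diffusion~\eqref{eq:diff} does not explode. Since the rescaled $\E\tau$ diverges, every limit point of $\mu_N$ is invariant for this diffusion. Non-degeneracy makes the invariant law $\mu$ unique.

Equation~\eqref{eq:Psi} also implies $\int S\Psi\,d\mu<\infty$. As $\ell-1$ and $\eta$ can be arbitrarily small, $S^j$ is integrable for every $j<\kappa$. Conversely, the proof of Lemma~\ref{lem:try} without the phase applies to the diffusion itself, with $\nu$ as a free parameter and $f^\sharp=f$. From a bounded set, the diffusion thus reaches $S\ge2L$ within bounded time with probability at least $\delta L^{1-\kappa}$. Near that level $\log S$ has drift $O(L)$ and variance rate $O(1/L)$. So it stays above $L$ for a time $\delta/L$ with probability at least $1/2$. By stationarity, $\mu(S>L)\ge\delta L^{-\kappa}$, and $S^\kappa$ is not integrable. Since $2\kappa=4\alpha$, the theorem follows.
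\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}(b)]
Take a neighborhood of the game of Lemma~\ref{lem:trap} in which all games are excitable and trapping, with $\kappa>2$. The upper bound follows from $T\ge\tau$.

By Lemma~\ref{lem:esc}, we can choose the arc and $\rho$ in Lemma~\ref{lem:try} so that successful trials end in a fixed compact subset of the basin of a strict equilibrium. With probability tending to one, the process then follows~\eqref{eq:rep} into any given neighborhood of this equilibrium, within a bounded number of generations. Near the equilibrium, the total frequency of the other strategies has drift at most $-\delta$ times itself. By the supermartingale inequality, with probability at least $1/2$ it stays small and falls below $1/N$, that is to zero, within $C\log N$ generations. The lower bound now follows from~\eqref{eq:low} as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
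Suppose first that some scaling of the modes gives $Q\le-\delta|I|^2$. For small $\delta'$, the function $\exp(\delta'N|I|^2)$ has negative drift on $\{\rho/2\le|I|\le\rho\}$. Optional stopping gives $\E\tau\ge e^{\delta N}$. From any state, a prescribed sequence of $O(N)$ jumps leads out within one generation with probability at least $e^{-CN}$. Hence $\log\E\tau\asymp N$. By Lemma~\ref{lem:vol}, this covers $n=2$.

For $n=3$, assume non-resonance to order $4$ and $c_{11}c_{22}\det c\ne0$. This excludes a null set. Indeed, up to constant factors, every elliptic game is of the form~\eqref{eq:game} plus terms that depend only on the opponent's strategy. The matrix $c$ is a rational function of these data. By Lemma~\ref{lem:coef}, it is diagonal and negative for orthonormal bases without extra terms.

The required scaling exists if $c_{11},c_{22}<0$, unless $c_{12},c_{21}>0$ and $\det c<0$. Consider the remaining cases. Put $u=J_2/|J|$. Along the flow $\dot J_k=J_k(cJ)_k$, write $\dot u=|J|\,v(u)$ and $\frac d{dt}|J|=|J|^2\gamma(u)$. Our assumption gives $v^2+\gamma^2>0$ on $[0,1]$.

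The function $\varphi=-\int v\,du$ has a strict local minimum $u_*$ with $\gamma(u_*)>0$. If $c_{11}>0$, then $c_{21}<0$ by Lemma~\ref{lem:vol}, and $u_*=0$. The case $c_{22}>0$ is symmetric. Otherwise $u_*$ is the interior zero of $v$.

For $f=\varphi(u)+\gamma(u)(S^{-1}-a^{1/4})$, Lemma~\ref{lem:avg} gives
\[
\cL f^\sharp/S\le-\tfrac12v^2-\tfrac18\gamma^2(S^{-1}+a^{1/4})+O(S^{-2}+\sqrt a).
\]
So $\cL f^\sharp\le-\delta$ for $S\ge S_0$ and small $a$. Since $f^\sharp$ is bounded, from any state the process exits or reaches $\{S\le S_0\}$ in bounded expected rescaled time. From $\{S\le S_0\}$ it reaches, within unit time and with probability bounded below, a state with $S\gg S_0$ and $u$ very close to $u_*$.

At such a state $f$ is close to $\varphi(u_*)$. In a fixed small sector $\{|u-u_*|<\delta,\ S>S_0\}$ we have $f\ge\varphi(u_*)-C\rho^{1/4}$. On the boundary of this sector, $f$ exceeds $\varphi(u_*)$ by a fixed amount. For small $\rho$, optional stopping shows that with probability at least $1/2$ the process exits $\{|I|<\rho\}$ inside the sector and within bounded time. Hence $\E\tau\le C\sqrt N$ generations. The diffusion limit gives the reverse bound.

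Finally, take $f=(g_1,g_2)$ and $e=(g_1,\lambda g_2)$, restricted to three points and normalized. By Lemma~\ref{lem:coef}, $\lambda=1$ gives the exponential case. A suitable $\lambda\ne1$ and small $w$ give $c_{11}>0$, and nearby non-degenerate games belong to the second case. Both cases are defined by open conditions.
\end{proof}

\section{Conclusions}

In the Battle of the Sexes, the absence of a linear restoring force widens the fluctuations but leaves the lifetime exponential. With four or five strategies the same feature can change the law of the lifetime. Demographic noise in a constant environment then gives powers $N^\alpha$ on open sets of games, and the exponent moves with the payoffs. For excitable games it can also be read off from the quasi-stationary distribution, whose limiting moments diverge from order $4\alpha$ on.

Our results do not classify all games with four or more strategies, and we have not estimated the size of the open sets. Theorem~\ref{th:exist}(b) determines the probability of extinction up to constant factors. It gives no upper bound on the mean of $T$, since a burst that misses the strict equilibrium might be captured by another interior attractor. Whether the extinction statement can be realized with four strategies, or with exponents $1/2<\alpha\le1$, remains open.

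\end{document}
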